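# Optimal Trace-Free Laplace Estimates for Wishart Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** By Lieb's theorem, the exponential of a sum of independent symmetric random matrices, compensated by its cumulants, has mean normalized trace at most one. We ask which compensators make the mean matrix itself at most the identity. For Wishart matrices with arbitrary covariance the usual ones fail, even up to a constant.

We find the smallest replacement for the Poisson cumulant $e^a-1$. It is the function defined by
$$\psi\big(\theta\tanh(\theta/2)\big)=(\theta/2)\sinh\theta .$$
With $\psi$, the estimate holds in every dimension for $N$ i.i.d. samples with a suitable exponential moment, up to a factor $c_N<2$ that tends to one. Spiked Wishart matrices show that, among continuous functions with $|f(x)|\le Cxe^{Cx}$, none lying below $\psi$ at a single point has this property.

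For independent, centered, square-integrable matrices bounded above by $a=\theta\tanh(\theta/2)>0$, we also prove that the best constant in the compensated trace-free Bennett inequality is $\sinh\theta/(2\theta)$. Every smaller positive constant, including Bennett's, can lose a power of the dimension.

# 1 Introduction

Let $X_1,\dots,X_N$ be independent copies of a centered Gaussian vector $X$ in $\mathbb R^r$ with covariance $P$. With $(.)'$ denoting transposition, set $\mathbb X=XX'$ and $\mathbb X_i=X_iX_i'$. The associated Wishart matrix and its fluctuation are
$$P_N=\frac1N\sum_{1\le i\le N}\mathbb X_i\qquad\text{and}\qquad \mathcal H_N=\sqrt N\,(P_N-P).$$

Bishop, Del Moral and Niclas [3] study the full matrix moments and Laplace transforms of $\mathcal H_N$. Unlike traces, these objects describe each direction separately. For example, an estimate $\mathbb E\,e^{M}\le cI$ bounds the mean spectral projection of $M$ on $[x,\infty[$ by $ce^{-x}I$.

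For a single sample, Section 4 of [3] gives Laplace estimates in the Loewner order. For $N$ samples, it gives a full matrix estimate of $\mathbb E\exp(t\mathcal H_N)$ when $t\operatorname{Tr}(P)$ is small. For larger $t$ it uses Tropp's subadditivity lemma [12], which rests on Lieb's theorem [10] and controls only the trace. We determine how far this last step can be improved to a full matrix inequality.

## 1.1 Organisation

Sections 1.2 and 1.3 present the problem and the results. Section 2 contains two elementary computations. Section 3 states the general Laplace estimates and constructs the extremal models. The theorems are proved in Section 4, and some technical verifications are left to the Appendix.

## 1.2 Description of the models

We write $\mathcal S_r$ for the real symmetric $(r\times r)$-matrices with the Loewner order, $\lambda_1$ for the largest eigenvalue, and $\|.\|$ for the operator or Euclidean norm. Throughout, $t\ge0$ and $s=t/\sqrt N$, so that $t\mathcal H_N=s\sum_i(\mathbb X_i-P)$.

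A function $f$ on $[0,\infty[$ with $f(0)=0$ acts on rank one matrices by $f(xx')=f(\|x\|^2)\,xx'/\|x\|^2$. When $2s\lambda_1(P)<1$ and the expectations exist, we set
$$\mathbb L_P(s)=\log\mathbb E\,e^{s(\mathbb X-P)}\qquad\text{and}\qquad \mathbb K_f(s)=\mathbb E\,[f(s\mathbb X)-s\mathbb X].$$

Lemma 3.4 in [12] states that
$$\operatorname{Tr}\mathbb E\exp\Big(\sum_iA_i\Big)\le\operatorname{Tr}\exp\Big(\sum_i\log\mathbb E\,e^{A_i}\Big)$$
for independent symmetric matrices $A_i$. Put $f_0(a)=e^a-1$. Taking one summand deterministic, and using $\log M\le M-I$ for the second choice below, we obtain
$$r^{-1}\operatorname{Tr}\mathbb E\exp(t\mathcal H_N-N\mathbb K)\le1\qquad\text{for }\ \mathbb K=\mathbb L_P(s)\ \text{ or }\ \mathbb K=\mathbb K_{f_0}(s).\tag{1.1}$$
We call $\mathbb K$ a compensator. The full matrix form of (1.1) would be
$$\mathbb E\exp(t\mathcal H_N-N\mathbb K)\le I.\tag{1.2}$$
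When $P=I$, orthogonal invariance makes (1.1) and (1.2) equivalent.

The compensator has to stay inside the exponential. To see this, let $\mathcal H$ be the Gaussian limit of $\mathcal H_N$, so that $\mathbb E\,\mathcal H^2=P^2+\operatorname{Tr}(P)P$. Take $P=\operatorname{diag}(1,t^{-2})$ with $t\ge1$. The $(2,2)$ entry of $\exp(t^2\,\mathbb E\,\mathcal H^2/2)$ is at most $e^{3/2}$, whereas
$$(\mathbb E\,e^{t\mathcal H})_{2,2}\ge\frac{t^4}{24}\,\mathbb E\big[\mathcal H_{1,2}^2(\mathcal H_{1,1}+\mathcal H_{2,2})^2\big]\ge\frac{t^2}{12}.$$

For $a\ge0$, let $\theta\ge0$ be the unique solution of $a=\theta\tanh(\theta/2)$. Define
$$g(a)=\frac{\sinh\theta}{2\theta}\qquad\text{and}\qquad\psi(a)=a+a^2g(a)=a\cosh^2(\theta/2)=\frac\theta2\sinh\theta,$$
with $g(0)=1/2$. The Appendix shows that
$$\begin{gathered}\psi(a)>e^a-1\quad(a>0),\\ \psi(a)=e^a-1+\frac{a^4}{360}+O(a^5)\quad(a\to0),\qquad\psi(a)\sim\frac{ae^a}4\quad(a\to\infty).\end{gathered}\tag{1.3}$$
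It also shows that
$$c_N:=\frac{N!}{2\pi N^N}\int_{-\pi}^{\pi}e^{N\cos\varphi}\,d\varphi\qquad\text{satisfies}\qquad c_N<2\quad\text{and}\quad c_N\to1.\tag{1.4}$$

## 1.3 Statement of the main results

The first theorem says that $\psi$ is sufficient. It does not require Gaussian samples.

**Theorem 1.1.** *Let $X_i$ be independent copies of any random vector $X$ in $\mathbb R^r$, and let $s\ge0$ satisfy $\mathbb E[\|X\|^4e^{s\|X\|^2}]<\infty$. For all $B\in\mathcal S_r$ and $N\ge1$,*
$$\mathbb E\exp\Big(B+s\sum_{1\le i\le N}\mathbb X_i\Big)\le c_N\,\exp\big[\lambda_1\big(B+N\,\mathbb E\,\psi(s\mathbb X)\big)\big]\,I.$$
*In particular, every Wishart model with $2s\lambda_1(P)<1$ satisfies*
$$\mathbb E\exp\big(t\mathcal H_N-N\mathbb K_\psi(s)\big)\le c_N\,I.$$

Our main result is that Wishart matrices already force this function. Let $\mathcal F$ be the set of continuous $f$ on $[0,\infty[$ such that $|f(x)|\le Cxe^{Cx}$ for some $C$. For $f\in\mathcal F$, put
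$$\mathcal C(f)=\limsup_{N\to\infty}\ \sup_{r,P,t}\ \big\|\mathbb E\exp\big(t\mathcal H_N-N\mathbb K_f(s)\big)\big\|.$$
The supremum runs over the Wishart models for which $2s\lambda_1(P)<1$ and $f(s\mathbb X)$ is integrable. For $m>a>0$, put
$$\Theta(a,m)=\cosh\vartheta-\frac a\vartheta\sinh\vartheta\qquad\text{with}\qquad\vartheta=\frac a{\sqrt{1-a/m}}.$$

**Theorem 1.2.** *For every $f\in\mathcal F$,*
$$\mathcal C(f)\le1\iff f\ge\psi\ \text{ on }[0,\infty[.$$
*If $f(a)\le a$ for some $a>0$, then $\mathcal C(f)=\infty$. If $f(a)>a>0$, then*
$$\mathcal C(f)\ge\Theta(a,f(a))\ge\frac{ae^a}{4f(a)}.$$
*Moreover, for each $a>0$ there are Wishart models with $r=N^3+1$, $t=\sqrt N$ and $\operatorname{Tr}(P)=a$ such that both compensators in (1.1) satisfy*
$$\liminf_{N\to\infty}\|\mathbb E\exp(t\mathcal H_N-N\mathbb K)\|\ge\Theta(a,e^a-1)>\max(1,a/4).\tag{1.5}$$

Thus (1.2) fails for the classical compensators, and no universal constant repairs it. The choice $a<1/2$ shows that (1.2) already fails in the range $2t\operatorname{Tr}(P)<\sqrt N$ of the trace estimate in [3].

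For summands bounded above, the inequality holds with constant exactly one, and any smaller variance coefficient is costly.

**Theorem 1.3.** *Let $A_1,\dots,A_N$ be independent, centered, square-integrable random matrices in $\mathcal S_r$, with $A_i\le a_iI$ for some constants $a_i\ge0$. For all $B\in\mathcal S_r$,*
$$\mathbb E\exp\Big(B+\sum_iA_i\Big)\le\exp\Big[\lambda_1\Big(B+\sum_ig(a_i)\,\mathbb EA_i^2\Big)\Big]\,I.\tag{1.6}$$
*Conversely, let $a>0$ and $0<\beta<g(a)$. There is $\delta>0$ such that, for arbitrarily large $r$, some independent centered matrices $A_i\in\mathcal S_r$ with $\|A_i\|\le a$ satisfy*
$$\Big\|\mathbb E\exp\sum_i\big(A_i-\beta\,\mathbb EA_i^2\big)\Big\|\ge r^\delta.$$

By (1.3), the converse applies to Bennett's constant $\beta=(e^a-1-a)/a^2$. For that constant, the normalized trace of the same mean matrix is at most one [12, Section 6].

In the Gaussian limit the discrepancy disappears.

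**Corollary 1.4.** *For every centered Gaussian matrix $G$ in $\mathcal S_r$ and every $B\in\mathcal S_r$,*
$$\mathbb E\,e^{B+G}\le\exp\big[\lambda_1\big(B+\tfrac12\mathbb EG^2\big)\big]\,I.$$
*In particular, $\mathbb E\exp\big(t\mathcal H-\frac{t^2}2[P^2+\operatorname{Tr}(P)P]\big)\le I$.*

The function $\psi$ also has a characterization with no matrix $B$.

**Corollary 1.5.** *Let $f:[0,\infty[\to\mathbb R$ satisfy $f(0)=0$ and $f(x)/x\to1$ as $x\to0$. The inequality*
$$\mathbb E\exp\Big(\sum_iX_iX_i'\Big)\le\exp\Big[\lambda_1\Big(\sum_i\mathbb Ef(X_iX_i')\Big)\Big]\,I$$
*holds in every dimension, for all finite families of independent random vectors with deterministic lengths, if and only if $f\ge\psi$.*

The existence of such a function is special to rank one. Proposition 3.5 shows that no scalar function gives an analogue of theorem 1.1 in rank two.

Finally, the uncompensated Wishart transform can be bounded with the classical cumulant.

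**Theorem 1.6.** *For every Wishart model with $2s\lambda_1(P)<1$,*
$$\mathbb E\,e^{t\mathcal H_N}\le c_N\exp\big[N\lambda_1(\mathbb K_{f_0}(s))\big]\,I.$$
*When $2s\operatorname{Tr}(P)<1$, the exponent is at most*
$$\frac{t^2\,\lambda_1(P)\,[\operatorname{Tr}(P)+2\lambda_1(P)]}{2\,[1-2s\operatorname{Tr}(P)]}.\tag{1.7}$$

The trace estimate in [3, Section 4.3] has the prefactor $r$. With $q=\lambda_1(P)/\operatorname{Tr}(P)$, its exponent is (1.7) multiplied by
$$\frac{8\,(1/5+5q/24+q^2)}{1+2q}>1.$$
Theorem 1.6 therefore replaces $r$ by $c_N$ in the resulting Loewner bound, and lowers the exponent.

We close with some comparisons. The matrix Laplace method of Ahlswede and Winter [1], Oliveira [11] and Tropp [12] works with traces, as do the recent comparison theorems in [13]. The trace form of corollary 1.4 comes from the proof of lemma 2 in [11]. The case $B=0$ of that corollary follows from known bounds on pairings, as in Buchholz [4]. Haagerup and Thorbjørnsen [6] bound uncompensated Laplace transforms of Wishart-type matrices with operator coefficients by multiples of the identity, and theorem 1.6 is in that spirit. Wang and Ramdas [14] obtain compensated Loewner bounds for ordered products of exponentials, rather than for the exponential of the sum.

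The closest method is that of Bandeira, Kunisky, Nizić-Nikolac, Pesenti and Wang [2]. They prove norm inequalities by letting a random matrix act on a Fock space, with auxiliary weight operators. We also work on chaos expansions, but our weights move in time along a Riccati equation. Differentiating a time-dependent norm is familiar from Gross's proof of hypercontractivity [5]. We also use the expression of Poisson chaos by iterated differences [9] and analytic de-Poissonization [8]. The lower bound exploits the near-orthogonality of a few samples in very high dimension [7].

To our knowledge, the functions $\psi$ and $g$ and their optimality are new. Our estimates concern mean matrices, and do not remove the dimension from tail bounds for the largest eigenvalue. We do not know whether $c_N$ can be replaced by $1$ for Wishart matrices.

# 2 Some preliminary results

## 2.1 Riccati weights

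For $a>0$ and $0<u\le1$, consider the two families
$$w(a,u)=\frac{\sinh(\theta(1-u))}{\sinh(\theta u)},\qquad\gamma(a,u)=g(a)\tag{2.1}$$
and
$$w(a,u)=\frac{e^{a(1-u)}-1}{e^{au}-1},\qquad\gamma(a,u)=\frac{e^{au}+e^{a(1-u)}-2}{2a}.\tag{2.2}$$
At $a=0$, both are defined by $w=(1-u)/u$ and $\gamma=1/2$.

In both cases $w>0$ for $u<1$, $w(a,1)=0$, and $w=O(1/u)$ as $u\to0$. The function $\gamma$ extends continuously to $[0,\infty[\times[0,1]$, and $0<\gamma\le2e^a$. For (2.1), this last bound follows from $g(a)\le e^\theta/2$ and $\theta-a=2\theta/(e^\theta+1)\le1$. A dot denotes differentiation in $u$.

**Lemma 2.1.** *For either family and all $p,q\ge0$,*
$$(1+w)\,pq+\big(aw+\tfrac12\dot w\big)\,q^2\le\gamma\,p^2.$$

*Proof.* After completing the square, it suffices to verify the Riccati equation
$$\dot w=-2aw-\frac{(1+w)^2}{2\gamma}.$$
The case $a=0$ is immediate. For (2.1) we have $w=\sinh\theta\,\coth(\theta u)-\cosh\theta$, whence
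$$\dot w=-\frac\theta{\sinh\theta}\big[(1+w)^2+2w(\cosh\theta-1)\big].$$
This is the required equation, since $\theta(\cosh\theta-1)/\sinh\theta=a$.

For (2.2), write $w=y/x$ with $x=(e^{au}-1)/a$ and $y=(e^{a(1-u)}-1)/a$. Then $\dot x=ax+1$, $\dot y=-ay-1$ and $x+y=2\gamma$. Hence $\dot w=-2aw-(x+y)/x^2$, as required. ∎

## 2.2 A two-dimensional matrix exponential

For $a,\kappa>0$ and $m\in\mathbb R$, set
$$T=T(a,\kappa,m)=\begin{bmatrix}\kappa(a-m)&a\sqrt\kappa\\ a\sqrt\kappa&a\end{bmatrix}.$$

**Lemma 2.2.** *If $m\le a$, then $(e^T)_{1,1}\ge\cosh(a\sqrt\kappa)$. If $m>a$ and $\kappa=a/(m-a)$, then*
$$(e^T)_{1,1}=\Theta(a,m)\ge\frac{ae^a}{4m},$$
*and $\Theta(a,m)>1$ if and only if $m<\psi(a)$.*

*Proof.* In the first case $T$ has non-negative entries, so deleting its diagonal can only decrease $(e^T)_{1,1}$.

In the second case $T_{1,1}=-a$ and $T^2=a^2(1+\kappa)I=\vartheta^2I$, which gives the formula. Since $\vartheta>a$,
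$$\Theta(a,m)\ge\frac{e^\vartheta}2\Big(1-\frac a\vartheta\Big)\ge\frac{e^a}2\Big(1-\sqrt{1-a/m}\Big)\ge\frac{ae^a}{4m}.$$
Finally,
$$\Theta(a,m)-1=\frac{\sinh\vartheta}\vartheta\,\big[\vartheta\tanh(\vartheta/2)-a\big].$$
This is positive exactly when $\vartheta>\theta$. That condition reads $1-a/m<\tanh^2(\theta/2)$, or equivalently $m<a\cosh^2(\theta/2)=\psi(a)$. ∎

# 3 Laplace matrix transforms

## 3.1 Two general estimates

All our upper bounds follow from the next two theorems, which are proved in Sections 4.1 and 4.2. In both, $\gamma$ may be taken from (2.1) or from (2.2).

**Theorem 3.1.** *Under the assumptions of (1.6),*
$$\Big\|\mathbb E\exp\Big(B+\sum_iA_i\Big)\Big\|\le\exp\int_0^1\lambda_1\Big(B+\sum_i\gamma(a_i,u)\,\mathbb EA_i^2\Big)\,du.$$

**Theorem 3.2.** *Let $A_1,\dots,A_N$ be independent copies of a random matrix $A\ge0$ with $\mathbb E[\|A\|^2e^{\|A\|}]<\infty$. For all $B\in\mathcal S_r$,*
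$$\Big\|\mathbb E\exp\Big(B+\sum_iA_i\Big)\Big\|\le c_N\exp\int_0^1\ell(u)\,du,$$
*where $\ell(u)=\lambda_1\big(B+N\,\mathbb E[A+\gamma(\|A\|,u)A^2]\big)$.*

## 3.2 Spiked sample covariance matrices

Fix $a,\kappa>0$. For $N>\kappa$, put $d=N^3$ and $\alpha_N=a(1-\kappa/N)$, and consider
$$X=\Big(\sqrt{a\kappa/N}\ \xi_0,\ \sqrt{\alpha_N/d}\ \xi_1,\ \dots,\ \sqrt{\alpha_N/d}\ \xi_d\Big)'\in\mathbb R^{1+d}.$$
The $\xi_j$ are independent. They are standard normal in the *Gaussian model* and uniform signs in the *sign model*. In both models
$$P=\operatorname{diag}(a\kappa/N,\ \alpha_N/d,\dots,\alpha_N/d)\qquad\text{and}\qquad\operatorname{Tr}(P)=a.$$
In the sign model $\|X\|^2=a$. Let $\mathbf e$ be the first basis vector. Below, $o(1)$ refers to the operator norm as $N\to\infty$. For instance, $NP=a\kappa\,\mathbf{ee}'+o(1)$.

**Lemma 3.3.** *In either model, let $D_N=\kappa m\,\mathbf{ee}'+o(1)$ be deterministic and symmetric, with $m\in\mathbb R$. Then*
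$$\liminf_{N\to\infty}\Big\|\mathbb E\exp\Big(\sum_{1\le i\le N}\mathbb X_i-D_N\Big)\Big\|\ge\big(e^{T(a,\kappa,m)}\big)_{1,1}.$$

*Proof.* Write $\sum_i\mathbb X_i=YY'$ with $Y=[X_1,\dots,X_N]$. Let $y'$ be the first row of $Y$, and let $Z$ be the remaining $(d\times N)$-block. Almost surely $y\ne0$. We have $\|y\|^2\to a\kappa$ in probability and, in the Frobenius norm,
$$\mathbb E\,\|Z'Z-\alpha_NI\|_F^2\le2a^2N^2/d\to0.$$
Take a polar decomposition $Z=U(Z'Z)^{1/2}$ with $U'U=I$, and put $\bar y=y/\|y\|$. Then $\|Y-\widetilde Y\|\to0$ in probability, where
$$\widetilde Y=\begin{bmatrix}\sqrt{a\kappa}\ \bar y'\\ \sqrt a\ U\end{bmatrix}.$$

The matrix $\widetilde Y\widetilde Y'-\kappa m\,\mathbf{ee}'$ has norm bounded independently of $N$. It preserves the plane with orthonormal basis $\mathbf e,\ (0,U\bar y)$, and acts on this plane as $T$. Using
$$\|e^{M_1}-e^{M_2}\|\le\|M_1-M_2\|\,e^{\max(\|M_1\|,\|M_2\|)},$$
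we see that $\mathbf e'\exp(YY'-D_N)\,\mathbf e\to(e^T)_{1,1}$ in probability. These variables are non-negative, so Fatou's lemma applies. ∎

The compensators of interest have the form required in lemma 3.3.

**Lemma 3.4.** *In the Gaussian model, every $f\in\mathcal F$ satisfies*
$$N\,\mathbb Ef(\mathbb X)=\kappa f(a)\,\mathbf{ee}'+o(1).$$
*In addition, $N\,\mathbb L_P(1)=N\,\mathbb K_{f_0}(1)+o(1)$.*

A variant of the construction settles the rank two case.

**Proposition 3.5.** *Let $f:[0,\infty[\to\mathbb R$ satisfy $f(0)=0$, and let $C<\infty$. There are bounded i.i.d. matrices $A_1,\dots,A_N\ge0$ of rank two and a deterministic symmetric $B$ such that*
$$B+N\,\mathbb Ef(A_1)\le0\qquad\text{and}\qquad\Big\|\mathbb E\exp\Big(B+\sum_iA_i\Big)\Big\|>C.$$

Both statements are proved in the Appendix.

# 4 Proof of the main results

## 4.1 Proof of theorem 3.1

We may assume that each $A_i$ takes finitely many values. Indeed, condition $A_i$ on finite $\sigma$-fields increasing to $\sigma(A_i)$. This preserves the assumptions, and the approximations converge almost surely and in $L^2$. Fatou's lemma, applied to quadratic forms, then transfers the estimate.

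We work in the Hilbert space of $\mathbb R^r$-valued functions of $(A_1,\dots,A_N)$, with $\langle F,G\rangle=\mathbb E[F'G]$. Let $E_i$ integrate out $A_i$. These orthogonal projections commute with each other and with deterministic matrices. Also, $E_i$ commutes with multiplication by $A_j$ when $j\ne i$.

Fix a unit vector $v$. With $w_i=w(a_i,u)$, $\gamma_i=\gamma(a_i,u)$ and $V_i=\mathbb EA_i^2$, define
$$F(u)=e^{u(B+\sum_iA_i)}v,\qquad W_i=E_i+w_i(1-E_i),\qquad W=\prod_iW_i,$$
and let $Q(u)=\langle F,WF\rangle$.

**The endpoints.** Since $w_i$ vanishes at $u=1$, we have $Q(1)=\|\mathbb EF(1)\|^2$. In general,
$$Q(u)=\sum_{J\subset\{1,\dots,N\}}\Big(\prod_{i\in J}w_i\Big)\|F_J\|^2\qquad\text{with}\qquad F_J=\prod_{i\in J}(1-E_i)\prod_{i\notin J}E_i\,F.$$
In the exponential series, a word of length less than $|J|$ omits some $A_i$ with $i\in J$, so it does not contribute to $F_J$. Hence $F_J=O(u^{|J|})$. Because $w_i=O(1/u)$, we get $Q(0+)=1$.

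**The derivative.** For each $i$, put
$$G_i=\Big(\prod_{j\ne i}W_j\Big)^{1/2}F,\qquad x_i=E_iG_i,\qquad y_i=G_i-x_i.$$
Then
$$\tfrac12\dot Q=\langle F,WBF\rangle+\sum_i\Big[\langle x_i+w_iy_i,\,A_i(x_i+y_i)\rangle+\tfrac12\dot w_i\|y_i\|^2\Big].$$
The vector $x_i$ does not depend on $A_i$. Therefore $\langle x_i,A_ix_i\rangle=0$ and $\|A_ix_i\|^2=\langle x_i,V_ix_i\rangle$. By lemma 2.1, the $i$-th bracket is at most
$$(1+w_i)\|A_ix_i\|\,\|y_i\|+\big(a_iw_i+\tfrac12\dot w_i\big)\|y_i\|^2\le\gamma_i\langle x_i,V_ix_i\rangle.$$
Moreover,
$$\langle x_i,V_ix_i\rangle\le\langle x_i,V_ix_i\rangle+w_i\langle y_i,V_iy_i\rangle=\langle F,WV_iF\rangle.$$
It follows that $\dot Q\le2\lambda_1(B+\sum_i\gamma_iV_i)\,Q$ on $]0,1[$. Grönwall's lemma and the endpoint values give the theorem. ∎

## 4.2 Proof of theorem 3.2

We again reduce to finitely many values. Let $A^{(n)}=\mathbb E[A\mid\mathcal G_n]$, for finite $\sigma$-fields $\mathcal G_n$ increasing to $\sigma(A)$. Jensen's inequality gives
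$$\gamma(\|A^{(n)}\|,u)\,\|A^{(n)}\|^2\le2\,\mathbb E\big[\|A\|^2e^{\|A\|}\mid\mathcal G_n\big].$$
The right-hand sides are uniformly integrable. The corresponding functions $\ell$ thus converge pointwise and boundedly, and Fatou's lemma applies as before.

Suppose then that $A$ takes the values $M_1,\dots,M_p\ge0$ with probabilities $\nu_1/N,\dots,\nu_p/N$. Put $a_j=\|M_j\|$, $w_j=w(a_j,u)$ and $\gamma_j=\gamma(a_j,u)$.

**A complex Poisson transform.** For $|\zeta|\le1$ and $n\in\mathbb N^p$, define
$$\pi(n)=\prod_je^{-\zeta\nu_j}\frac{(\zeta\nu_j)^{n_j}}{n_j!}\qquad\text{and}\qquad F_u(n)=\exp\Big[u\Big(B+\sum_jn_jM_j\Big)\Big].$$
Let $\mathcal E_l=\mathbb E\exp(B+A_1+\dots+A_l)$, for $l$ independent copies of $A$. The multinomial formula yields
$$\Phi(\zeta):=\sum_n\pi(n)F_1(n)=e^{-N\zeta}\sum_{l\ge0}\frac{(N\zeta)^l}{l!}\,\mathcal E_l.$$
We claim that
$$\|\Phi(\zeta)\|\le\exp\int_0^1\ell(u)\,du\qquad\text{for }|\zeta|\le1.\tag{4.1}$$
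The theorem follows from this claim and Cauchy's formula
$$\mathcal E_N=\frac{N!}{2\pi N^N}\int_{-\pi}^\pi e^{Ne^{i\varphi}}\,\Phi(e^{i\varphi})\,e^{-iN\varphi}\,d\varphi.$$

**The chaos coefficients.** Let $\epsilon_j$ be the unit multi-indices. Set $\Delta_jG(n)=G(n+\epsilon_j)-G(n)$ and $\Delta^k=\prod_j\Delta_j^{k_j}$. For a unit vector $v\in\mathbb C^r$ and $k\in\mathbb N^p$, put
$$z_k(u)=\sum_n\pi(n)\,\Delta^kF_u(n)\,v.$$

As a power series in $n$, $F_u$ has coefficients bounded in norm by those of $\exp[u(\|B\|+\sum_jn_ja_j)]$. Also, $\Delta^k$ of a monomial is non-negative on $\mathbb N^p$. Hence
$$\|\Delta^kF_u(n)\|\le e^{u(\|B\|+\sum_jn_ja_j)}\prod_j(e^{ua_j}-1)^{k_j}.$$
Consequently, for a constant $C$ independent of $k$ and of $u\in[0,1]$,
$$\|z_k(u)\|\le C\,(Cu)^{|k|}.\tag{4.2}$$

Next we use the identities
$$\Delta^k(n_jG)=(n_j+k_j)\Delta^kG+k_j\Delta^{k-\epsilon_j}G$$
and
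$$\sum_n\pi(n)\,n_jG(n)=\zeta\nu_j\sum_n\pi(n)\,(G+\Delta_jG)(n).$$
The first follows by induction on $k_j$, and the second by shifting $n_j$. Together they give
$$\dot z_k=Bz_k+\sum_jM_j\big[(\zeta\nu_j+k_j)z_k+\zeta\nu_jz_{k+\epsilon_j}+k_jz_{k-\epsilon_j}\big].$$

**The weighted norm.** Define
$$Q(u)=\sum_k\omega_k\|z_k\|^2\qquad\text{with}\qquad\omega_k=\prod_j\frac{(\nu_jw_j)^{k_j}}{k_j!}.$$
By (4.2), $Q$ is continuous on $]0,1]$, and it can be differentiated termwise and rearranged on $]0,1[$. We have $Q(1)=\|\Phi(\zeta)v\|^2$. The terms with $k\ne0$ sum to at most
$$C^2\Big[\exp\Big(C^2u^2\sum_j\nu_jw_j\Big)-1\Big],$$
which tends to zero with $u$. Thus $Q(0+)=1$.

In the terms of $\dot Q$ carrying a factor $k_j$, replace $k$ by $k+\epsilon_j$ and use $(k_j+1)\,\omega_{k+\epsilon_j}=\nu_jw_j\,\omega_k$. We obtain
$$\tfrac12\dot Q=\sum_k\omega_k\Big[\big\langle z_k,\big(B+(\operatorname{Re}\zeta)\,N\,\mathbb EA\big)z_k\big\rangle+\sum_j\nu_jR_{k,j}\Big],$$
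where
$$R_{k,j}=\operatorname{Re}\langle z_k,(\zeta+w_j)M_jz_{k+\epsilon_j}\rangle+\big\langle z_{k+\epsilon_j},\big(w_jM_j+\tfrac12\dot w_jI\big)z_{k+\epsilon_j}\big\rangle.$$
Since $|\zeta+w_j|\le1+w_j$, lemma 2.1 gives $R_{k,j}\le\gamma_j\|M_jz_k\|^2$. Since $\mathbb EA\ge0$, we may replace $\operatorname{Re}\zeta$ by $1$. Therefore $\dot Q\le2\ell Q$, and Grönwall's lemma proves (4.1). ∎

## 4.3 Proof of theorems 1.1 and 1.2

For $A=s\mathbb X$ we have $A+g(\|A\|)A^2=\psi(A)$. Theorem 1.1 is therefore theorem 3.2 with the weights (2.1). Its Wishart case corresponds to $B=-N\,\mathbb E\psi(s\mathbb X)$.

For theorem 1.2, observe that
$$t\mathcal H_N-N\mathbb K_f(s)=s\sum_i\mathbb X_i-N\,\mathbb Ef(s\mathbb X).$$
If $f\ge\psi$, theorem 1.1 with $B=-N\,\mathbb Ef(s\mathbb X)$, together with (1.4), gives $\mathcal C(f)\le1$.

For the lower bounds, take the Gaussian model of Section 3.2 with $s=1$. It is admissible for large $N$, because $\lambda_1(P)\to0$. Lemmas 3.3 and 3.4 give
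$$\mathcal C(f)\ge\big(e^{T(a,\kappa,f(a))}\big)_{1,1}\qquad\text{for all }a,\kappa>0.$$
Now apply lemma 2.2. If $f(a)\le a$, let $\kappa\to\infty$. Otherwise choose $\kappa=a/(f(a)-a)$. The resulting bound $\Theta(a,f(a))$ exceeds one whenever $f(a)<\psi(a)$.

For $f=f_0$, lemma 3.4 shows that the same model also treats $\mathbb L_P(1)$. Then (1.5) follows from (1.3) and lemma 2.2. ∎

## 4.4 Proof of theorem 1.3 and its corollaries

Inequality (1.6) is theorem 3.1 with the weights (2.1).

For the converse, put $m=a+\beta a^2\in\,]a,\psi(a)[$ and $\kappa=a/(m-a)$. In the sign model, let $A_i=\mathbb X_i-P$. Then $\|A_i\|\le a$ and $\mathbb EA_i^2=aP-P^2$, so that
$$\sum_i\big(A_i-\beta\,\mathbb EA_i^2\big)=\sum_i\mathbb X_i-D_N\qquad\text{with}\qquad D_N=\kappa m\,\mathbf{ee}'+o(1).$$
By lemmas 2.2 and 3.3, we can fix $N$ such that the mean exponential $M$ of this matrix has $\|M\|>1$. Let $r_0=N^3+1$.

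Let $k$ independent copies of this family act on the $k$ factors of $(\mathbb R^{r_0})^{\otimes k}$, each as the identity on the other factors. All the summands are independent, centered and of norm at most $a$. Matrices acting on different factors commute, so the compensated exponential has mean $M^{\otimes k}$. Its norm is $r^\delta$, with $r=r_0^k$ and $\delta=\log\|M\|/\log r_0>0$. ∎

*Proof of corollary 1.4.* Write $G$ as a finite sum $\sum_j\xi_jM_j$, with independent standard normal $\xi_j$ and deterministic symmetric $M_j$. Apply (1.6) to the summands $\varepsilon_{j,l}M_j/\sqrt n$, $1\le l\le n$, where the $\varepsilon_{j,l}$ are independent uniform signs. As $n\to\infty$, their sum converges in law to $G$, and $g(\|M_j\|/\sqrt n)\to1/2$. Fatou's lemma gives the result. ∎

*Proof of corollary 1.5.* Put $a_i=\|X_i\|^2$ and $A_i=\mathbb X_i-\mathbb E\mathbb X_i\le a_iI$. Since $\mathbb EA_i^2\le a_i\,\mathbb E\mathbb X_i$, we have
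$$\mathbb E\mathbb X_i+g(a_i)\,\mathbb EA_i^2\le\mathbb E\psi(\mathbb X_i).$$
Sufficiency follows from (1.6) with $B=\sum_i\mathbb E\mathbb X_i$.

Suppose now that $f(a)<\psi(a)$ for some $a>0$. In the sign model,
$$D:=N\,\mathbb Ef(\mathbb X)=\frac{f(a)}a\,NP=\kappa f(a)\,\mathbf{ee}'+o(1).$$
By lemmas 2.2 and 3.3, some $\kappa$ and $N$ give $\|\mathbb E\exp(\sum_i\mathbb X_i-D)\|>1$. Fix them, choose $\lambda>\lambda_1(D)$, and write $\lambda I-D=\sum_jb_jb_j'$.

Adjoin to the sample $n$ copies of each deterministic vector $b_j/\sqrt n$. The left-hand side of the inequality in the corollary does not depend on $n$, and its norm exceeds $e^\lambda$. The right-hand side tends to $e^\lambda I$, because $f(x)/x\to1$. The inequality thus fails for large $n$. ∎

## 4.5 Proof of theorem 1.6

Diagonalize $P$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_r$. For a non-negative non-decreasing $h$ with $h(\|X\|^2)\,\mathbb X$ integrable, the matrix $\mathbb E[h(\|X\|^2)\,\mathbb X]$ is diagonal by sign symmetry. Size-biasing a $\chi^2_1$ variable gives a $\chi^2_3$ variable, so its $j$-th entry is
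$$\lambda_j\,\mathbb E\,h(\|X\|^2+\lambda_j\chi),$$
where $\chi$ is an independent $\chi^2_2$ variable. The first entry is the largest.

Apply theorem 3.2 with $A=s\mathbb X$, $B=-NsP$ and the weights (2.2). For each $u$, the function $a\mapsto a\gamma(a,u)$ is non-negative and non-decreasing. Hence
$$\ell(u)=N\,\mathbb E[\gamma(\|A\|,u)A^2]_{1,1}.$$
Since $\int_0^1a^2\gamma(a,u)\,du=e^a-1-a$, the first assertion follows.

For (1.7), put $m_k=(\mathbb E\,\mathbb X^k)_{1,1}=\lambda_1\,\mathbb ES^{k-1}$, where $S=\|X\|^2+\lambda_1\chi$. The variable $S$ is a weighted sum of squares of independent standard normals. Its weights are at most $\lambda_1$ and add up to $\operatorname{Tr}(P)+2\lambda_1$. Gaussian integration by parts gives
$$\mathbb ES^k\le[\operatorname{Tr}(P)+2k\lambda_1]\,\mathbb ES^{k-1}.$$
Thus $m_{k+1}\le2(k+1)\operatorname{Tr}(P)\,m_k$, while $m_2=\lambda_1[\operatorname{Tr}(P)+2\lambda_1]$. We conclude that
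$$N\lambda_1(\mathbb K_{f_0}(s))=N\sum_{k\ge2}\frac{s^km_k}{k!}\le\frac{t^2m_2}{2\,[1-2s\operatorname{Tr}(P)]}.\qquad∎$$

# A Appendix

## A.1 Proof of (1.3) and (1.4)

Let $a>0$ and $\phi(u)=\cosh(\theta(u-1/2))$. The function $x(u)=\cosh(\theta/2)\sinh(\theta u)/\theta$ solves $\dot x=ax+\phi$ with $x(0)=0$. Consequently,
$$\int_0^1e^{a|u-v|}\phi(v)\,dv=x(u)+x(1-u)=2g(a)\,\phi(u).$$
Divide by $\phi(u)$, integrate in $u$, and symmetrize. As $\phi$ is not constant,
$$2g(a)=\frac12\iint e^{a|u-v|}\Big(\frac{\phi(v)}{\phi(u)}+\frac{\phi(u)}{\phi(v)}\Big)du\,dv>\iint e^{a|u-v|}\,du\,dv=\frac{2(e^a-1-a)}{a^2}.$$
This proves the inequality in (1.3).

Near zero, $\theta^2=2a+a^2/3+O(a^3)$, which gives $g(a)=\frac12+\frac a6+\frac{2a^2}{45}+O(a^3)$. At infinity, $\theta-a\to0$. The two asymptotic statements follow.

Stirling's formula gives
$$c_N=e^{\rho_N}\sqrt{\frac N{2\pi}}\int_{-\pi}^\pi e^{-N(1-\cos\varphi)}\,d\varphi\qquad\text{with}\qquad0<\rho_N<\frac1{12N}.$$
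From $1-\cos\varphi\ge2\varphi^2/\pi^2$ we get $c_N\le e^{1/12}\pi/2<2$. After the substitution $\varphi=x/\sqrt N$, dominated convergence gives $c_N\to1$. ∎

## A.2 Proof of lemma 3.4

We have $\operatorname{Tr}(P)=a$ and $\|P\|=O(1/N)$. Hence $\|X\|^2\to a$ in probability and, for each fixed $p$,
$$\mathbb E\,e^{p\|X\|^2}=\det(I-2pP)^{-1/2}\to e^{pa}.$$

By sign symmetry, $\mathbb Ef(\mathbb X)$ is diagonal. Its entries are those of $P$ multiplied by $\mathbb E[\xi_j^2f(\|X\|^2)/\|X\|^2]$. For large $N$, these factors are uniformly bounded by the Cauchy–Schwarz inequality. The factor with $j=0$ tends to $f(a)/a$, by uniform integrability. This proves the first assertion.

For the second, Duhamel's formula gives
$$e^{\mathbb X-P}=e^{\mathbb X}-\int_0^1e^{u\mathbb X}Pe^{(1-u)\mathbb X}\,du+R\qquad\text{with}\qquad\|R\|\le\|P\|^2e^{\|X\|^2+\|P\|}.$$
Write $e^{u\mathbb X}=I+\beta_u\mathbb X$, where $0\le\beta_u\le e^{\|X\|^2}$. The integrand equals
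$$P+\beta_u\mathbb XP+\beta_{1-u}P\mathbb X+\beta_u\beta_{1-u}(X'PX)\,\mathbb X.$$
Apply the first assertion to $xe^x$ and $x^2e^{2x}$. It shows that each of the last three terms has a mean of norm $O(N^{-2})$, uniformly in $u$. Therefore
$$\mathbb E\,e^{\mathbb X-P}=I+\mathbb K_{f_0}(1)+O(N^{-2}).$$
Since $\|\mathbb K_{f_0}(1)\|=O(1/N)$, taking logarithms gives $\mathbb L_P(1)=\mathbb K_{f_0}(1)+O(N^{-2})$. ∎

## A.3 Proof of proposition 3.5

Take the sign model with $a=\kappa=1$, and embed $X$ in $\mathbb R\oplus\mathbb R^d\oplus\mathbb R^d$ by appending zeros. Fix $\rho>1$. With the same signs $\xi=(\xi_1,\dots,\xi_d)$ as in $X$, set
$$\widehat X=\sqrt{\rho/d}\ (0,0,\xi)'\qquad\text{and}\qquad A=XX'+\widehat X\widehat X'.$$
The non-zero eigenvalues of $A$ are $1$ and $\rho$, and $N\,\mathbb Ef(A)=f(1)\,\mathbf{ee}'+o(1)$. Choose
$$B=-N\,\mathbb Ef(A)-\begin{bmatrix}0&0&0\\0&I&-I\\0&-I&I\end{bmatrix},$$
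so that $B+N\,\mathbb Ef(A)\le0$.

We follow the proof of lemma 3.3. The two $(d\times N)$ sample blocks are proportional, so they share the polar factor $U$. Up to an error tending to zero in probability, $B+\sum_iA_i$ has bounded norm and preserves the span of $\mathbf e$, $(0,U\bar y,0)$ and $(0,0,U\bar y)$. It acts there as
$$\widehat T=\begin{bmatrix}1-f(1)&1&0\\1&0&1\\0&1&\rho-1\end{bmatrix}.$$

With $c=|f(1)|$, the matrix $\widehat T+cI$ has non-negative entries. Keeping only the path $1,2,3,3,2,1$ in its exponential series, we find
$$\liminf_{N\to\infty}\Big\|\mathbb E\exp\Big(B+\sum_iA_i\Big)\Big\|\ge(e^{\widehat T})_{1,1}\ge e^{-c}\,\frac{\rho-1}{120}.$$
It remains to choose $\rho$ large, and then $N$ large. ∎
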